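# Chvátal Rank and the Number of Cycles in Binary Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Di Gregorio described the multilinear polytope of a cycle hypergraph and deduced that its standard linearization has Chvátal rank at most 2. We extend this result to a bound on the Chvátal rank for every hypergraph. Our parameter is the *cycle number*, the least cyclomatic number of a circuit of multiplications that computes all the monomials. It is at most one for cycle hypergraphs. For every hypergraph of cycle number at most one, we describe the multilinear polytope in the original variables and show that the Chvátal rank is at most 2. For cycle number $k\ge 1$, we prove that the rank is $O(k^2)$, independently of the number of variables, the number of monomials, and the degree. The order $k^2$ is best possible, even without β-cycles: there exist hypergraphs with $N$ nodes, whose edges are intervals of at most 14 nodes, for which the rank is $\Omega(N^2)$.

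**Keywords:** binary polynomial optimization • Chvátal rank • multilinear polytope • cyclomatic number

## 1. Introduction

A polynomial in binary variables gives rise to a hypergraph $G=(V,E)$, with a node for each variable and an edge for each monomial of degree at least two. Optimizing the polynomial amounts to optimizing a linear function over the *multilinear polytope* (Del Pia and Khajavirad 2017)

$$\mathrm{MP}_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

The usual starting relaxation is the *standard linearization*

$$\mathrm{MP}^{\mathrm{LP}}_G=\Big\{z\in[0,1]^{V\cup E}:\ z_e\le z_v\ \ \forall v\in e\in E,\quad \sum_{v\in e}z_v-z_e\le |e|-1\ \ \forall e\in E\Big\}.\tag{1}$$

We study how many rounds of Chvátal-Gomory (CG) cuts lead from the second polytope to the first. This number is the Chvátal rank of $\mathrm{MP}^{\mathrm{LP}}_G$.

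The rank is zero exactly for Berge-acyclic hypergraphs (Del Pia and Khajavirad 2018, Buchheim et al. 2019). For graphs, the first round produces the odd-cycle inequalities (Boros et al. 1992, Bonami et al. 2018), which suffice in the series-parallel case (Padberg 1989). Del Pia and Di Gregorio (2021) began the study of higher degrees. They showed that the rank is at most 1 for kite-free β-acyclic hypergraphs. Their theorem 5 concerns *cycle hypergraphs*, in which the edges are cyclically ordered, each edge meets exactly its two neighbors, and no node lies in three edges. It states that (1), the flower inequalities, and the odd β-cycle inequalities describe $\mathrm{MP}_G$, and that the rank is at most 2. Further cuts of rank at most 2 and of rank 1 were given by Del Pia and Walter (2021) and by Dettori and Di Gregorio (2026), respectively.

For arbitrary hypergraphs, one can use the bounds for polytopes in $[0,1]^d$. Eisenbrand and Schulz (2003) proved that their rank is $O(d^2\log d)$. Del Pia (2026) improved this to $O(d^2)$, matching a lower bound of Rothvoß and Sanità (2017). In our setting $d=|V|+|E|$. To our knowledge, no bound independent of the size of $G$ was available even for hypergraphs with two independent cycles.

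We obtain such a bound for any number of cycles, and we determine its order. If $G$ is connected, then computing all its monomials takes at least $|V|-1$ multiplications. The *cycle number* $\kappa(G)$ is the number of additional multiplications needed; the general definition is in Section 1.1. Let $R(k)$ be the supremum of the Chvátal rank of $\mathrm{MP}^{\mathrm{LP}}_G$ over all hypergraphs with $\kappa(G)\le k$. Our main result, Corollary 1, is

$$R(0)=1,\qquad R(1)=2,\qquad R(k)=\Theta(k^2).$$

Section 2 collects what we need about cycle number zero, a case that is essentially known. In Section 3, we describe $\mathrm{MP}_G$ whenever $\kappa(G)\le1$. This contains the theorem on cycle hypergraphs, and it also covers hypergraphs for which flower and odd β-cycle inequalities do not suffice.

In Section 4, we split an arbitrary instance into pieces with at most one cycle each. This gives a formulation with $O(\kappa(G))$ auxiliary variables. In Section 5, we use it to prove the upper bound. The auxiliary variables serve only the analysis, and all CG cuts are taken in the space of (1).

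In Section 6, we prove the lower bound with β-acyclic hypergraphs of bounded edge size. Hence the bound of 1 for kite-free β-acyclic hypergraphs has no analogue for all β-acyclic hypergraphs, and β-cycles alone cannot control the rank. The examples also show that the bound $O(d^2)$ is attained by systems of $O(d)$ sparse inequalities with coefficients $0,\pm1$. Their existence is proved by counting.

Several of our tools come from earlier work. Circuits are a form of the linearization digraphs of Hojny et al. (2019), who characterized when the associated relaxation is integral. The upper bound follows the plan of Eisenbrand and Schulz (2003) and Del Pia (2026): an inequality is reached through a chain of integer approximations. The multiscale approximation lemma that avoids a logarithmic factor is due to Del Pia (2026). Our contribution there is to carry out this plan in dimension $O(k)$ instead of $|V|+|E|$. The lower bound follows a fractional point along a segment, as in Chvátal et al. (1989), and uses hardness of Diophantine approximation, as in Rothvoß and Sanità (2017). What is new there is the encoding of such an obstruction in short intervals.

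### 1.1. Definitions

An affine function is *integral* if its coefficients and its constant term are integers. Let $Q$ be a rational polytope. Its *Chvátal closure* $C(Q)$ is the set of points that satisfy $f\ge0$ for every integral $f$ with $f>-1$ on $Q$. These inequalities are the CG cuts. The *Chvátal rank* of $Q$ is the least $t$ such that $C^t(Q)$ is the convex hull of the integer points of $Q$. We use two standard facts (Schrijver 1986, chapter 23): $C(Q)$ is a rational polytope, and $C(Q')=C(Q)\cap Q'$ for every face $Q'$ of $Q$. When $G$ is clear, we write $P:=\mathrm{MP}^{\mathrm{LP}}_G$.

A *circuit* $D$ is an acyclic digraph without parallel arcs in which each vertex has in-degree zero (an *input*) or two (a *gate*). The in-neighbors of a gate are its *factors*. For a vertex $u$, let $X_u$ be the set of inputs from which $u$ can be reached; thus $X_v=\{v\}$ for an input $v$.

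An *evaluation* is a binary vector $w$ on the vertices such that $w_g=w_aw_b$ for each gate $g$ with factors $a,b$. We denote by $I(D)$ the convex hull of the evaluations. We denote by $L(D)$ the polytope defined by

$$0\le w\le 1,\qquad w_g\le w_a,\quad w_g\le w_b,\quad w_a+w_b-w_g\le1\quad\text{for each gate } g \text{ with factors } a,b.\tag{2}$$

For affine functions, $f\preceq f'$ means that $f'-f$ is a nonnegative integer combination of the slacks of (2).

Cycles, trees, and forests in $D$ refer to the underlying undirected graph. The *cyclomatic number* is the number of arcs, minus the number of vertices, plus the number of components.

**Definition 1.** A circuit *computes* $G=(V,E)$ if its set of inputs is $V$ and, for each $e\in E$, some gate $g$ has $X_g=e$. The *cycle number* $\kappa(G)$ is the least cyclomatic number of a circuit that computes $G$.

We identify each edge with one gate that computes it. Then $\mathrm{MP}_G$ is the projection of $I(D)$ onto $V\cup E$.

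Computing each edge separately shows that $\kappa(G)$ is at most the cyclomatic number of the node-edge incidence graph. It can be much smaller; for example, laminar hypergraphs have cycle number zero. A cycle hypergraph with edges $e_1,\dots,e_m$ has cycle number at most one. Indeed, we can compute each intersection $e_{i-1}\cap e_i$, multiply consecutive intersections, and then multiply by the remaining nodes of each edge. This uses $|V|$ gates.

We often view a point of $I(D)$ as the mean of a random evaluation. A partition of the gates of $D$ defines *parts*: each part is the circuit formed by the arcs that enter the gates of one class. We will use the following standard gluing argument.

**Lemma 1.** *Let $D_j$ be the parts of such a partition, and let $Y$ contain every vertex that lies in two parts. Let $\xi$ be a random vector in $\{0,1\}^Y$. For each $j$, let $\xi^j$ be a random evaluation of $D_j$ that has the same distribution as $\xi$ on the vertices of $D_j$ in $Y$. Then some random evaluation of $D$ is distributed as $\xi$ on $Y$ and as $\xi^j$ on each $D_j$.*

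**Proof.** Sample $\xi$, and then sample each $\xi^j$ conditioned on agreeing with it. Any remaining vertex is an isolated input, which can be given any desired mean in $[0,1]$. □

## 2. Extended Flower Inequalities and Circuits Without Cycles

**Definition 2.** Let $U$ be a set of vertices of a circuit $D$ that contains all inputs. For $t\in U$ and $T\subseteq U$ with $X_t\subseteq\bigcup_{u\in T}X_u$, the corresponding *extended flower inequality* is

$$z_t+\sum_{u\in T}(1-z_u)\ge1.\tag{3}$$

All evaluations satisfy (3). These inequalities, and the substance of part (a) below, are due to Khajavirad (2022); see also Schutte and Walter (2023).

**Lemma 2.**

(a) *Every $z\in[0,1]^U$ that satisfies all inequalities (3) extends to a point of $L(D)$.*

(b) *If $D$ computes $G$ and $U=V\cup E$, then the inequalities (3) are CG cuts for $P$. Hence every point of $C(P)$ extends to a point of $L(D)$.*

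**Proof.** (a) For a vertex $t$, let $w_t$ be the maximum of $0$ and of the numbers $1-\sum_{u\in T}(1-z_u)$, over all $T\subseteq U$ that cover $X_t$. If $t\in U$, then (3) and the choice $T=\{t\}$ give $w_t=z_t$. Let $g$ have factors $a,b$. A cover of $X_g$ covers $X_a$ and $X_b$, so $w_g\le\min\{w_a,w_b\}$. The inequality $w_g\ge w_a+w_b-1$ is clear if $w_a=0$ or $w_b=0$. Otherwise it follows by taking the union of optimal covers of $X_a$ and $X_b$.

(b) The left-hand side of (3) is nonnegative on $P$. If it vanished at some $z\in P$, then $z_u=1$ for all $u\in T$. By (1), this gives $z_v=1$ for all $v\in X_t$, and then $z_t=1$, a contradiction. □

The integrality statement in the next lemma is known (Hojny et al. 2019, corollary 10). We also need a bound on dual multipliers.

**Lemma 3.** *Let the circuit $D$ be a forest.*

(a) *The matrix of (2) is totally unimodular, and $L(D)=I(D)$.*

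(b) *Let $U$ be any set of vertices and $c$ an integer vector. Suppose that $w^\circ$ maximizes $cw$ over the points $w\in L(D)$ that satisfy $w_U=w^\circ_U$ and some lower bounds $w_{u_j}\ge t_j$. Then there are integers $0\le\mu_j\le\|c\|_1$ and an integral function $\sigma$ of $w_U$, whose coefficients have absolute value at most $\|c\|_1$, such that*

$$cw+\sum_j\mu_jw_{u_j}\preceq\sigma(w_U),\qquad cw^\circ+\sum_j\mu_jt_j=\sigma(w^\circ_U).$$

Here and below, bounds on coefficients do not concern the constant term.

**Proof.** (a) By the criterion of Ghouila-Houri (Schrijver 1986, theorem 19.3), it suffices to sign any given set of columns so that every signed row sum is $0$ or $\pm1$. Consider a gate $g$ with factors $a,b$. If exactly $a$ and $b$ are selected among these three columns, give them opposite signs. Otherwise give the selected ones equal signs. This works for the rows of $g$, and so does the opposite signing. Since $D$ is a forest, the triples $\{a,b,g\}$ can be ordered so that each meets the union of the earlier ones in at most one vertex. Hence the signings can be made consistent.

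(b) By linear programming duality and Carathéodory's theorem, $c$ is a combination, with the appropriate signs, of linearly independent constraints that are active at $w^\circ$. Appending unit rows preserves total unimodularity, and the inverse of a nonsingular square submatrix has entries $0,\pm1$. So the multipliers are integers of absolute value at most $\|c\|_1$. Let $\mu_j$ be the multipliers of the additional lower bounds. Let the coefficients of $\sigma$ be the multipliers of the equations $w_U=w_U^\circ$, and let its constant term be the corresponding combination of the right-hand sides of (2). □

## 3. The Multilinear Polytope of Hypergraphs with One Cycle

Let $D$ be a circuit with exactly one cycle. Along this cycle, vertices that both cycle arcs leave alternate with vertices that both cycle arcs enter. List them in cyclic order as $s_1,g_1,\dots,s_m,g_m$, where $m\ge1$ and indices are taken modulo $m$. We call $g_1,\dots,g_m$ the *sinks*.

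Let $l_i$ and $r_i$ be the factors of $g_i$, named so that the cycle contains directed paths from $s_i$ to $l_i$ and from $s_{i+1}$ to $r_i$. These paths may have length zero. For $F\subseteq\{1,\dots,m\}$ of odd cardinality, define the integral function

$$\varphi_F(w):=\sum_{i=1}^m w_{s_i}-\sum_{i\notin F}w_{g_i}+\sum_{i\in F}(w_{g_i}-w_{l_i}-w_{r_i})+\frac{|F|-1}{2}.$$

**Proposition 1.** *We have $I(D)=\{w\in L(D):\varphi_F(w)\ge0\text{ for all odd }F\}$, and $\varphi_F\ge-1/2$ on $L(D)$. Moreover, if $w\in L(D)$ and $\varphi_F(w)<0$, then*

(a) *$\varphi_{F'}(w)\ge0$ for every odd $F'\ne F$;*

(b) *$w_{g_i}<\min\{w_{l_i},w_{r_i}\}$ for $i\in F$, and $w_{l_i}+w_{r_i}-w_{g_i}<1$ for $i\notin F$.*

**Proof.** We use the description of the Boolean quadric polytope of a cycle (Padberg 1989; see also Barahona and Mahjoub 1986) in the following form. Suppose that distributions of pairs of bits $(\xi_j,\xi_{j+1})$, for $j$ modulo $M$, are given and agree on single bits. Put $d_j=\Pr(\xi_j\ne\xi_{j+1})$. Then they come from a joint distribution if and only if

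$$\sum_{j\in H}(1-d_j)+\sum_{j\notin H}d_j\ge1\qquad\text{for every }H\text{ of odd cardinality}.\tag{4}$$

This also holds for $M=2$, where (4) says that $d_0=d_1$.

Let $u_0,\dots,u_{M-1}$ be the vertices of the cycle other than the sinks, in cyclic order, and call $(u_j,u_{j+1})$ *link* $j$. A link is either an arc $(a,g)$ or the pair of factors of a sink $g$. In both cases, call $g$ the gate of the link.

We partition the gates into one class per link, and put the gate of each link in its class. Deleting the cycle arcs leaves trees with at most one cycle vertex each. If that vertex is the gate of a link, we assign the gates of the tree to that link. If it is $s_i$, we assign them to one link containing $s_i$. If there is no such vertex, we assign them all to one arbitrary link. The part of link $j$ is then a forest that meets $Y=\{u_0,\dots,u_{M-1}\}$ in $\{u_j,u_{j+1}\}$, and different parts share only vertices of $Y$.

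Let $w\in L(D)$. By Lemma 3(a), each part has a random evaluation whose mean is the restriction of $w$. It gives $d_j=w_a-w_g$ for an arc $(a,g)$, and $d_j=w_{l_i}+w_{r_i}-2w_{g_i}$ for the link of $g_i$. By Lemma 1, $w\in I(D)$ if and only if (4) holds. If $H$ consists of the links of the sinks $g_i$ with $i\in F$, then the left-hand side of (4) telescopes to $2\varphi_F(w)+1$. In particular, $\varphi_F(w)\ge-1/2$.

Suppose that (4) fails for $H$. Call an outcome of link $j$ *expected* if its two bits differ and $j\in H$, or if they agree and $j\notin H$. We show that every expected outcome has positive probability. Assume, without loss of generality, that the expected outcome $(\gamma_0,\gamma_1)$ of link $0$ has probability zero. Define $\gamma_2,\dots,\gamma_M$ so that every $(\gamma_j,\gamma_{j+1})$ is expected, and put $p_j=\Pr(\xi_j=\gamma_j)$. Since $|H|$ is odd, $p_M=1-p_0$.

The term of link $j$ in (4) is the probability that exactly one of the events $\xi_j=\gamma_j$ and $\xi_{j+1}=\gamma_{j+1}$ occurs. It is at least $p_{j+1}-p_j$, and for $j=0$ it equals $p_0+p_1$. So the sum is at least $p_0+p_M=1$, a contradiction.

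An arc $(a,g)$ never has the outcome $\xi_a=0$, $\xi_g=1$. Hence a violated $H$ contains only links of sinks, which proves the description of $I(D)$. Positivity of the expected outcomes at the sinks gives (b). Finally, two distinct odd sets differ in at least two links, so their left-hand sides in (4) add up to at least 2. This gives (a). □

Property (a) is familiar for parity polytopes (Taghavi and Siegel 2008). It will let us project out the auxiliary variables without ever combining two of the functions $\varphi_F$.

**Definition 3.** Let $U$ contain all inputs of $D$. A *projected cycle inequality* is an inequality $\sigma(z)\ge0$ on $\mathbb R^U$ such that $\varphi_F(w)\preceq\sigma(w_U)$ for some odd $F$. A forest has no projected cycle inequalities.

Such a function $\sigma$ is integral. By Proposition 1, it is nonnegative on $I(D)$ and at least $-1/2$ on $L(D)$.

**Theorem 1.** *Let $D$ be a circuit with at most one cycle, and let $U$ contain all its inputs. The projection of $I(D)$ onto $U$ is described by $0\le z\le1$, the extended flower inequalities, and the projected cycle inequalities whose coefficients have absolute value at most 7.*

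**Proof.** All these inequalities are valid. Let $\bar z\in[0,1]^U$ satisfy (3) and lie outside the projection. By Lemma 2(a), the polytope $W=\{w\in L(D):w_U=\bar z\}$ is nonempty. It is disjoint from $I(D)$, so $D$ has a cycle by Lemma 3(a).

By Proposition 1, the relatively open sets $\{w\in W:\varphi_F(w)<0\}$ are pairwise disjoint and cover $W$. Since $W$ is connected, a single $\varphi_F$ is negative on all of $W$. Let $w^\circ$ maximize it over $W$.

Delete the arcs that enter the sinks. The resulting forest has $2m$ distinct trees $T_i$ and $K_i$, where $T_i$ contains $g_i$ and $K_i$ contains $r_{i-1},s_i,l_i$. Writing $[\,\cdot\,]$ for an indicator, we have

$$\varphi_F(w)=\frac{|F|-1}{2}+\sum_{i\in F}w_{g_i}-\sum_{i\notin F}w_{g_i}+\sum_{i=1}^m c_i(w),$$

where $c_i(w):=w_{s_i}-[i\in F]\,w_{l_i}-[i-1\in F]\,w_{r_{i-1}}$. The next claim, proved in Section 7.1, says that $w^\circ$ is optimal on each tree separately.

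**Claim 1.** *Fix the coordinates in $U$ at $\bar z$.*

(a) *Over $L(T_i)$, the point $w^\circ$ maximizes $w_{g_i}$ if $i\in F$, and minimizes it if $i\notin F$.*

(b) *Over $L(K_i)$, the point $w^\circ$ maximizes $c_i$ subject to the bound $w_{l_i}\ge w^\circ_{g_i}$ if $i\notin F$, and the bound $w_{r_{i-1}}\ge w^\circ_{g_{i-1}}$ if $i-1\notin F$.*

We apply Lemma 3(b) to each tree, and we use $w_{g_i}\preceq w_{l_i}$ and $w_{g_{i-1}}\preceq w_{r_{i-1}}$. This gives relations

$$w_{g_i}\preceq\tau_i\ \ (i\in F),\qquad -w_{g_i}\preceq\tau_i\ \ (i\notin F),\qquad c_i(w)+\mu_iw_{g_i}+\mu_i'w_{g_{i-1}}\preceq\sigma_i,$$

all tight at $w^\circ$. The integers $\mu_i,\mu_i'$ lie between 0 and 3, with $\mu_i=\mu'_{i+1}=0$ for $i\in F$. The functions $\tau_i$ and $\sigma_i$ involve only the vertices of $U$ in $T_i$ and $K_i$, and their coefficients are bounded by 1 and 3, respectively. Put

$$\sigma:=\frac{|F|-1}{2}+\sum_{i=1}^m\sigma_i+\sum_{i=1}^m(1+\mu_i+\mu'_{i+1})\,\tau_i .$$

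Then $\varphi_F\preceq\sigma$ and $\sigma(\bar z)=\varphi_F(w^\circ)<0$. Since the trees are disjoint, the coefficients of $\sigma$ are bounded by 7. □

**Theorem 2.** *Let $\kappa(G)\le1$, and let $D$ be a circuit of cyclomatic number $\kappa(G)$ that computes $G$. Then $\mathrm{MP}_G$ is described by (1), the extended flower inequalities, and the projected cycle inequalities of $D$ for $U=V\cup E$. The Chvátal rank of $\mathrm{MP}^{\mathrm{LP}}_G$ is at most $\kappa(G)+1$.*

**Proof.** The description is Theorem 1. By Lemma 2(b), the inequalities (3) hold on $C(P)$, and every projected cycle inequality satisfies $\sigma\ge-1/2$ there. Hence $\sigma\ge0$ is a CG cut for $C(P)$. □

Let us see how the description of Del Pia and Di Gregorio (2021) is recovered. For the circuit of a cycle hypergraph given in Section 1.1, the vertex $s_i=l_i=r_{i-1}$ computes $A_i=e_{i-1}\cap e_i$. Claim 1 and Proposition 1(b) give

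- $w^\circ_{g_i}=\bar z_{e_i}$ for $i\notin F$;
- $w^\circ_{g_i}=\bar z_{e_i}+\sum_{v\in e_i\setminus(A_i\cup A_{i+1})}(1-\bar z_v)$ for $i\in F$;
- $c_i(w^\circ)=\min_{v\in A_i}\bar z_v$, or $0$, or $\sum_{v\in A_i}(1-\bar z_v)-1$, according to whether none, one, or both of $i-1,i$ lie in $F$.

Thus $\varphi_F(w^\circ)$ is the slack at $\bar z$ of an odd β-cycle inequality whose negative edges are indexed by $F$.

**Example 1.** The hypergraph with edges $12,\,123,\,124,\,1234$ is computed by the gates $1\cdot2$, $12\cdot3$, $12\cdot4$, and $123\cdot4$. So its cycle number is at most one. One of its projected cycle inequalities is

$$z_{123}+z_{124}\le z_{12}+z_{1234},$$

an extended running intersection inequality in the sense of Del Pia and Khajavirad (2022). It cuts off the point with $z_{1234}=0$ and all other entries $1/2$, which satisfies (1) and (3). This hypergraph has no β-cycle, and hence no odd β-cycle inequality. ◇

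## 4. Assembling the Formulations of the Pieces

We now pass to any number of cycles. The formulation below may have many inequalities. What matters is that it has few auxiliary variables and that they appear in (5) with bounded coefficients.

**Proposition 2.** *Let $k=\kappa(G)\ge1$. There are a polytope $K\subseteq[0,1]^d$ with binary vertices, where $d\le13k$, and finitely many integral functions $\sigma_j$ and vectors $h_j\in\mathbb Z^d$, such that*

$$\mathrm{MP}_G=\{z:\ \exists\,y\in K\text{ with }\sigma_j(z)+h_jy\ge0\text{ for all }j\}.\tag{5}$$

*Moreover, $\|h_j\|_1\le21$, and $\sigma_j\ge-22$ on $C(P)$.*

**Proof.** Let $D$ compute $G$ with cyclomatic number $k$, and let $U=V\cup E$. The following claim is proved in Section 7.2.

**Claim 2.** *There are a set $Y$ of at most $6k$ vertices and a partition of the gates whose parts $D_0,D_1,\dots$ share only vertices of $Y$, with the following properties. All vertices of the possibly empty part $D_0$ lie in $Y$. Every other part either*

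(i) *has at most one cycle and at most one vertex in $Y$, or*

(ii) *is a tree with exactly two vertices in $Y$.*

*At most $7k$ parts are of type (ii).*

To each part $D_i$ of type (ii), add a new gate $p_i$ whose factors are its two vertices in $Y$, and call the result $D_i^+$. For type (i), let $D_i^+=D_i$. Every $D_i^+$ has at most one cycle. Let $Y^+$ consist of $Y$ and the new gates, so that $d:=|Y^+|\le13k$. Let $K$ be the convex hull of the binary vectors on $Y^+$ that satisfy the product equations of the new gates and of the gates of $D_0$.

Let $U_i$ be the set of vertices of $D_i^+$ in $U\cup Y^+$. An input of $D_i^+$ is an input of $D$ or a gate of another part, so it lies in $U_i$. The system in (5) consists of:

- the bounds $0\le z\le1$;
- the equations $z_u=y_u$ for $u\in U\cap Y$, each written as two inequalities;
- for each $i\ge1$, the system of Theorem 1 for $D_i^+$ and $U_i$, written with $y$ on $Y^+$ and with $z$ elsewhere. For each vector of coefficients we keep only the strongest inequality, so the system is finite.

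Each inequality involves at most three entries of $y$, which gives $\|h_j\|_1\le21$.

Every evaluation of $D$ yields a solution. Conversely, let $(z,y)$ be a solution with $y\in K$. Write $y$ as the mean of a random vertex $\xi$ of $K$. By Theorem 1, each $D_i^+$ has a random evaluation whose mean agrees with $(z,y)$ on $U_i$. The distribution of two bits is determined by their means and the mean of their product. So this evaluation is distributed as $\xi$ on the vertices of $D_i$ in $Y$. Since $\xi$ restricts to an evaluation of $D_0$, Lemma 1 gives $z\in\mathrm{MP}_G$.

Finally, let $z\in C(P)$, and extend it to $w\in L(D)$ by Lemma 2(b). Put $y=w$ on $Y$, and let $y_{p_i}$ be the smaller of the values of the two factors of $p_i$. This gives a point of each $L(D_i^+)$. At $(z,y)$, the bounds and equations hold, the inequalities (3) have slack at least $-1$, and the projected cycle inequalities have slack at least $-1/2$. Hence $\sigma_j(z)\ge-1-h_jy\ge-22$. □

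## 5. The Chvátal Rank Is at Most Quadratic in the Cycle Number

Call a function *admissible* if it is the minimum of finitely many integral affine functions and is nonnegative on $\mathrm{MP}_G$. The next lemma adapts the induction over faces of the cube used by Bockmayr et al. (1999) and Eisenbrand and Schulz (2003). Here we branch on $k$ products rather than on all coordinates.

**Lemma 4.** *Let $k=\kappa(G)$, and let $f_0=0,f_1,\dots,f_S$ be admissible. Suppose that, for $1\le s\le S$ and $z\in C(P)$, the inequality $f_{s-1}(z)\ge0$ implies $f_s(z)\ge-1$. Then $f_S\ge0$ on $C^{1+2(S+k)}(P)$.*

**Proof.** Let $D$ compute $G$ with cyclomatic number $k$. Choose $k$ arcs whose deletion leaves a forest, and let $u_1,\dots,u_k$ be their tails. Say that $z$ *decides* $u$ if $z_v=0$ for some $v\in X_u$, or $z_v=1$ for all $v\in X_u$. Let $Z_i$ be the set of points of the cube that decide $u_{i+1},\dots,u_k$. It is a union of faces of the cube, and $Z_k$ is the whole cube.

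We first show that $Z_0\cap C(P)\subseteq\mathrm{MP}_G$. Extend a point of this set to $w\in L(D)$. By (2), every $w_{u_i}$ is binary. Replace the tail of the $i$th chosen arc by a new input $u_i'$ with value $w_{u_i}$. The new circuit is a forest, so the extended vector is a convex combination of its evaluations. Each of these agrees on $u_i$ and $u_i'$, because the common mean is binary. So they are evaluations of $D$.

We now prove by induction on $s+i$ that

$$f_s\ge0\quad\text{on } Z_i\cap C^{1+2(s+i)}(P).$$

This holds if $s=0$ or $i=0$. Let $s,i\ge1$, and let $Q$ be the intersection of $C^{2(s+i)-1}(P)$ with a face of the cube contained in $Z_i$. Let $f$ be one of the affine functions that define $f_s$. By induction $f_{s-1}\ge0$ on $Q$, so $f\ge-1$ on $Q$. Hence $Q_0=\{z\in Q:f(z)=-1\}$ is a face of $Q$.

By the induction hypothesis for $(s,i-1)$, no point of $Q_0$ decides $u_i$. In particular, $z_v>0$ on $Q_0$ for all $v\in X_{u_i}$. So $z_v=1$ on $C(Q_0)$ for all these $v$, and any point of $C(Q_0)$ would decide $u_i$. Therefore $C(Q)\cap Q_0=C(Q_0)=\emptyset$. Thus $f>-1$ on $C(Q)$, and $f\ge0$ on $C^2(Q)$. The induction step follows because the closure commutes with taking faces. □

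The following lemma is a variant of theorem 5 in Del Pia (2026). We include a proof of the form we use.

**Lemma 5.** *Let $x\in\mathbb R^n$. For $i\in\mathbb Z$, let $\eta_i$ be the minimum of $\|qx-a\|_\infty$ over real $q\in[2^i,2^{i+1}]$ and $a\in\mathbb Z^n$. Then $\sum_i\eta_i\le4n$.*

**Proof.** Fix $0<\theta<1/2$, and let $B$ be a finite set of indices of equal parity with $\eta_i>\theta$. Divide $[0,1)^n$ into at most $(2/\theta)^n$ cubes of side at most $\theta$. Consider the points $\big(\sum_{i\in B'}\frac32 2^i\big)x$ modulo $\mathbb Z^n$, for $B'\subseteq B$.

Suppose that two subsets give points in the same cube, and let $i$ be the largest index in their symmetric difference. The smaller indices contribute at most $\frac32 2^i(\frac14+\frac1{16}+\cdots)=\frac12 2^i$. So the two sums differ by a number in $[2^i,2^{i+1}]$, and $\eta_i\le\theta$, a contradiction. Hence $2^{|B|}\le(2/\theta)^n$.

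It follows that at most $2n\log_2(2/\theta)$ indices have $\eta_i>\theta$. Since $\eta_i\le1/2$ for all $i$,

$$\sum_i\eta_i\le2n\int_0^{1/2}\log_2(2/\theta)\,d\theta\le4n.\qquad\square$$

**Theorem 3.** *There is an absolute constant $c$ such that, for every hypergraph $G$ with $k=\kappa(G)\ge1$, the Chvátal rank of $\mathrm{MP}^{\mathrm{LP}}_G$ is at most $ck^2$.*

**Proof.** Fix $\bar z\in C(P)\setminus\mathrm{MP}_G$. We show that $O(k^2)$ rounds remove $\bar z$, with an absolute implied constant.

Consider formulation (5). By Helly's theorem in $\mathbb R^d$, there is a set $J$ of $n\le d+1\le14k$ indices such that no $y\in K$ satisfies $\sigma_j(\bar z)+h_jy\ge0$ for all $j\in J$. In other words, $(\sigma_j(\bar z))_{j\in J}$ lies outside

$$\Pi:=\{(-h_jy)_{j\in J}:y\in K\}+\mathbb R^J_+.$$

This polyhedron is full-dimensional, and its vertices are integer vectors in $[-21,21]^J$. By Cramer's rule, the point violates a facet-defining inequality $\lambda\zeta\ge\lambda_0$ of $\Pi$ with $\lambda\in\mathbb Z_+^J$ and $\|\lambda\|_\infty\le(42n)^n$.

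The functions $\sigma_j$ can be large on $C(P)$, so we truncate them. Let

$$\rho(z):=\big(\min\{\sigma_j(z),21\}\big)_{j\in J}.$$

Then $\rho(z)\in[-22,21]^J$ on $C(P)$. Also, $\rho(z)\in\Pi$ on $\mathrm{MP}_G$, because $-h_jy\le21$ on $K$. For $a\in\mathbb Z_+^J$, define

$$f_a(z):=a\rho(z)-\min\{a\rho(z'):z'\text{ is a vertex of }\mathrm{MP}_G\}.$$

This is a minimum of finitely many integral affine functions, and it is nonnegative at the vertices of $\mathrm{MP}_G$. Hence it is admissible. Moreover, $f_\lambda(\bar z)\le\sum_j\lambda_j\sigma_j(\bar z)-\lambda_0<0$.

Let $a,a'\in\mathbb Z_+^J$, $\theta\ge0$, and $z\in C(P)$. If $z'$ attains the minimum in the definition of $f_a$, then

$$f_{a'}(z)\ \ge\ a'\big(\rho(z)-\rho(z')\big)\ \ge\ \theta f_a(z)-43\,\|a'-\theta a\|_1.\tag{6}$$

Let $\ell=\lceil\log_2\|\lambda\|_\infty\rceil=O(n^2)$, and apply Lemma 5 to $x=\lambda$. For $-\ell\le i\le0$, choose $q_i$ and $a_i$ attaining $\eta_i$, where $a_i$ is obtained by rounding each entry of $q_i\lambda$ to a nearest integer. Then $a_i\ge0$, and we can take $q_0=1$ and $a_0=\lambda$. Put $a_{-\ell-1}=0$ and

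$$\varepsilon_{-\ell}:=\|a_{-\ell}\|_1\le2n,\qquad \varepsilon_i:=\Big\|a_i-\frac{q_i}{q_{i-1}}a_{i-1}\Big\|_1\le n(\eta_i+4\eta_{i-1})\quad(-\ell<i\le0).$$

Thus $\sum_i\varepsilon_i\le2n+20n^2$.

Let $b_i=\lceil43\varepsilon_i\rceil$. By (6), on $C(P)$ the inequality $f_{a_{i-1}}\ge0$ implies $f_{a_i}+b_i\ge0$. Starting from the zero function, concatenate the lists

$$f_{a_i}+b_i,\quad f_{a_i}+b_i-1,\quad\dots,\quad f_{a_i}\qquad(i=-\ell,\dots,0).$$

The resulting sequence satisfies the hypothesis of Lemma 4 and ends with $f_\lambda$. Its length is at most $43(2n+20n^2)+2(\ell+1)=O(k^2)$. Hence $f_\lambda\ge0$ holds after $O(k^2)$ rounds, and this removes $\bar z$. □

## 6. β-Acyclic Hypergraphs with Quadratic Chvátal Rank

An *interval hypergraph* has node set $\{1,\dots,N\}$, and its edges are sets of consecutive integers. Such a hypergraph is β-acyclic. Indeed, a β-cycle has at least three nodes, and each of its edges contains exactly two of them. But of the two edges through its smallest node, the one reaching further to the right would contain three.

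**Theorem 4.** *For every sufficiently large $n$, there is an interval hypergraph $G$ with $N=6n+12$ nodes and edges of size at most 14 such that $\mathrm{MP}^{\mathrm{LP}}_G$ has Chvátal rank $\Omega(n^2)$.*

**Proof.** The construction is based on the linear maps

$$\Phi_0(q,p)=(q-p,\,2p),\qquad \Phi_1(q,p)=(2p,\,q-p),$$

which preserve $q+p$. Given $b=(b_0,\dots,b_{n-1})\in\{0,1\}^n$, the *error* of a sequence of pairs $(q_t,p_t)$, $0\le t\le n$, is

$$\sum_{t=0}^{n-1}\big\|(q_{t+1},p_{t+1})-\Phi_{b_t}(q_t,p_t)\big\|_1 .$$

Its *size* is $q_0+p_0$. The following claim is proved in Section 7.3.

**Claim 3.** *There is a constant $0<\delta\le1$ such that, for all large $n$, some $b\in\{0,1\}^n$ has the following property. Every sequence of pairs of nonnegative integers with size in $(10n,2^{\delta n}]$ has error greater than $\delta n$.*

Fix such a vector $b$. Running the maps backward from $(2^n,2^n)$ gives a sequence $(q_t^*,p_t^*)$ of positive integers with error zero. We build $G$ from this sequence.

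*The hypergraph.* Put $r=q-p$ and $s=2p$. Consider the following arrays of linear forms, with rows numbered $0,\dots,6$ and columns numbered $0,\dots,9$:

$$A_0=\begin{pmatrix}
0&q&p&0&0&0&0&0&0&0\\
0&q&p&p&p&p&0&0&0&0\\
0&q&p&p&0&p&0&0&0&0\\
0&q&p&p&p&s&s&s&s&0\\
0&r&0&0&0&0&0&0&s&0\\
0&r&r&r&r&r&r&r&s&0\\
0&0&0&0&0&0&0&r&s&0
\end{pmatrix},$$

$$A_1=\begin{pmatrix}
0&q&p&0&0&0&0&0&0&0\\
0&q&p&p&p&p&0&0&0&0\\
0&q&p&p&0&p&0&0&0&0\\
0&q&p&p&p&s&s&s&0&0\\
0&r&0&0&0&0&0&s&0&0\\
0&r&r&r&r&r&r&r+s&r&0\\
0&0&0&0&0&0&0&s&r&0
\end{pmatrix}.$$

For $0\le t<n$, let *cell $(a,c)$ of block $t$* be the pair $(i,j)=(6t+a+1,\ 6t+c+9)$. Let $\lambda^*_{ij}$ be entry $(a,c)$ of $A_{b_t}$, evaluated at $(q_t^*,p_t^*)$. Consecutive blocks share four cells, and on these both prescribe $0,q^*_{t+1},p^*_{t+1},0$. Set $\lambda^*_{ij}=0$ for all other pairs $0\le i<j\le N+1$. Then $\lambda^*\ge0$. Every cell has $2\le j-i\le17$, and $\lambda^*_{ij}>0$ only if $4\le j-i\le13$. Define

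$$f^*(x):=\sum_{1\le i<j\le N}\lambda^*_{ij}\,(1-x_i)\,x_{i+1}\cdots x_{j-1}\,(1-x_j).\tag{7}$$

Let the edges of $G$ be the monomials with nonzero coefficient in the expansion of $f^*$. They are intervals with between 3 and 14 nodes.

We identify affine functions of $z$ with polynomials in $x$, and binary vectors $x$ with vertices of $\mathrm{MP}_G$. Then $f^*\ge0$ on $\mathrm{MP}_G$. With the convention $x_0=x_{N+1}=0$, a *gap* of $x$ is a pair $i<j$ such that $x_i=x_j=0$ and all entries between them are one. Thus $f^*(x)$ is the sum of $\lambda^*_{ij}$ over the gaps of $x$.

*The fractional points.* For $2\le\ell\le17$ and each residue class modulo 18, define a binary vector as follows. It equals one on $\{i+1,\dots,i+\ell-1\}$ for every $i$ in the class with $0\le i\le N+1-\ell$ and $\lambda^*_{i,i+\ell}=0$, and it is zero elsewhere. Together with the all-zero and all-one vectors, this gives a list of 290 vertices. The function $f^*$ vanishes on all of them, and every cell with $\lambda^*_{ij}=0$ is a gap of one of them. Let $z^0$ be their average.

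Let $z^1$ be the midpoint of the two vertices whose sets of ones are $\{2,\dots,9\}$ and $\{2,\dots,10\}$. Their gaps $(1,10)$ and $(1,11)$ are the cells $(0,1)$ and $(0,2)$ of block $0$, so $f^*(z^1)>0$. Put

$$z(\varepsilon):=z^0+\varepsilon(z^0-z^1).$$

For $\varepsilon>0$ we have $f^*(z(\varepsilon))<0$, and so $z(\varepsilon)\notin\mathrm{MP}_G$.

Each inequality of (1) has slack at least one at some vertex in the list. For $z_e\le z_v$, take $\ell=2$ and the class of $v-1$. For the others, take the all-zero or the all-one vector. All slacks at $z^1$ are at most 13. Hence $z(\varepsilon)\in P$ for $0\le\varepsilon\le1/(13\cdot290)$.

*Inequalities that cut off these points.* The next claim, proved in Section 7.4, links valid inequalities with Claim 3.

**Claim 4.** *There is an absolute constant $c_1>0$ with the following property. For every integral $f$ that is nonnegative on $\mathrm{MP}_G$, there is a sequence of pairs of nonnegative integers with error at most $c_1f(z^0)$ whose size $M$ satisfies*

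$$M/2\le f(z^1)\le M/2+290f(z^0).$$

Let $\varepsilon_0=\min\{1/(13\cdot290),\ \delta/(20c_1)\}$ and $\gamma=\min\{1/4,\ \delta/c_1\}$. Suppose that $n2^{-\delta n}\le\varepsilon\le\varepsilon_0$. For $f$ as in Claim 4, put $\alpha=f(z^0)\ge0$ and $\Delta=f(z^1)-f(z^0)$, so that $f(z(\varepsilon))=\alpha-\varepsilon\Delta$. We show that

$$f(z(\varepsilon))<0\quad\Longrightarrow\quad\Delta\ge\gamma n/\varepsilon.\tag{8}$$

From $\alpha<\varepsilon\Delta\le\varepsilon(M/2+290\alpha)$ we get $\alpha<\varepsilon M$. In particular $M>0$. There are three cases.

- If $M\le10n$, multiply the sequence by a positive integer so that its size lies in $(10n,20n]$. Its error is then at most $20nc_1\varepsilon\le\delta n$. For large $n$, this contradicts Claim 3.
- If $10n<M\le2^{\delta n}$, then Claim 3 gives $c_1\alpha>\delta n$. So $\Delta>\alpha/\varepsilon\ge\gamma n/\varepsilon$.
- If $M>2^{\delta n}$, then $\Delta\ge M/2-\alpha\ge M/4\ge n/(4\varepsilon)$.

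This proves (8).

*Counting rounds.* Suppose that $z(\varepsilon)\in C^t(P)$ with $\varepsilon$ in the above range, and let $\varepsilon'=\varepsilon(1-1/(\gamma n))$. Assume that a CG cut $f\ge0$ for $C^t(P)$ is violated by $z(\varepsilon')$. Then $\Delta>0$, so the cut is also violated by $z(\varepsilon)$. By (8),

$$f(z(\varepsilon))=f(z(\varepsilon'))-\frac{\varepsilon\Delta}{\gamma n}<-1,$$

which contradicts $f>-1$ on $C^t(P)$. Hence $z(\varepsilon')\in C^{t+1}(P)$.

For large $n$ and $t\le\gamma\delta n^2/4$, we have

$$\varepsilon_t:=\varepsilon_0\Big(1-\frac1{\gamma n}\Big)^t\ge\varepsilon_04^{-t/(\gamma n)}\ge\varepsilon_02^{-\delta n/2}\ge n2^{-\delta n}.$$

By induction, $z(\varepsilon_t)\in C^t(P)\setminus\mathrm{MP}_G$ for all these $t$. □

We can now state the main result.

**Corollary 1.** *The largest Chvátal rank $R(k)$ of the standard linearization of a hypergraph with cycle number at most $k$ satisfies $R(0)=1$, $R(1)=2$, and $R(k)=\Theta(k^2)$ for $k\ge1$.*

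**Proof.** The upper bounds are Theorems 2 and 3. The hypergraph with edges $12$ and $123$ has cycle number zero. Its standard linearization contains the point with $z_{12}=0$ and all other entries $1/2$, which violates $z_{123}\le z_{12}$. So $R(0)\ge1$. Example 2 in Del Pia and Di Gregorio (2021) is a cycle hypergraph for which the Chvátal rank is 2, so $R(1)\ge2$. Finally, the hypergraphs of Theorem 4 have at most $12N$ edges, each computed by at most 13 gates. Their cycle number is therefore $O(n)$. □

We have not optimized the constants, and we do not know the value of $R(2)$.

## 7. Technical Proofs

### 7.1. Proof of Claim 1

Suppose that, on one of the trees, a point $w'$ is feasible and strictly better than $w^\circ$.

In case (b), we first arrange that

$$w'_{l_i}\le w^\circ_{l_i}\ \text{ if } i\in F,\qquad w'_{r_{i-1}}\le w^\circ_{r_{i-1}}\ \text{ if } i-1\in F.\tag{9}$$

Suppose that one of these conditions fails at the vertex $u$, and let $\varepsilon=w'_u-w^\circ_u>0$. On $K_i$, define coordinatewise

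$$w^-=\min\{w',w^\circ\},\qquad w''=\max\{w^-,\,w'-\varepsilon\}.$$

The point $w^-$ is feasible, since each constraint is preserved by taking minima. We have $w^-\le w''\le w'$, so $w''$ satisfies all bounds and equations. The constraints $w_g\le w_a$ hold for $w^-$ and for $w'-\varepsilon$, and hence for $w''$.

Consider a constraint $w_a+w_b-1\le w_g$. If $w''$ agrees with $w^-$ at $a$ and $b$, then $w''_a+w''_b-1\le w^-_g\le w''_g$. Otherwise $w''$ agrees with $w'-\varepsilon$ at one of them, and $w''_a+w''_b-1\le w'_g-\varepsilon\le w''_g$. So $w''$ is feasible.

In passing from $w'$ to $w''$, no coordinate increases, coordinate $u$ decreases by exactly $\varepsilon$, and coordinate $s_i$ decreases by at most $\varepsilon$. Hence $c_i(w'')\ge c_i(w')$. After at most two such replacements, (9) holds.

In both cases (a) and (b), move $w^\circ$ a small step toward $w'$ on the tree in question, and leave the other coordinates unchanged. This strictly increases $\varphi_F$. The only constraints of $W$ that remain to be checked are those that join a sink $g_j$ to its factors.

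- Let $j\in F$. The constraints $w_{g_j}\le w_{l_j}$ and $w_{g_j}\le w_{r_j}$ are strict at $w^\circ$ by Proposition 1(b). The quantity $w_{l_j}+w_{r_j}-w_{g_j}$ does not increase: in case (a) because $w_{g_j}$ does not decrease, and in case (b) by (9).
- Let $j\notin F$. The constraint $w_{l_j}+w_{r_j}-w_{g_j}\le1$ is strict at $w^\circ$. The other two are preserved: in case (a) because $w_{g_j}$ does not increase, and in case (b) by the lower bounds in the claim.

A sufficiently small step therefore stays in $W$, which contradicts the choice of $w^\circ$. □

### 7.2. Proof of Claim 2

The *triple* of a gate consists of the gate and its two factors. Let $B$ be the bipartite incidence graph between the vertices of $D$ and the triples, with one triple per gate. Compared with $D$, it has one more vertex and one more edge per gate, and the same number of components. So its cyclomatic number is $k$.

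Obtain $B^*$ from $B$ by repeatedly deleting vertices of degree at most one. Mark all vertices of degree at least three in $B^*$. In each component of $B^*$ that is a cycle, mark one vertex of $D$. A component with cyclomatic number $k'\ge2$ has at most $2k'-2$ vertices of degree at least three, so there are at most $2k$ marks.

Let $Y$ consist of the marked vertices of $D$ and the members of the marked triples. Then $|Y|\le6k$ and $Y$ lies in $B^*$. The marked triples are isolated in $B-Y$, and their gates form the class of $D_0$. Each other component $H$ of $B-Y$ that contains a triple defines one further class. Clearly, the parts share only vertices of $Y$.

The graph $B$ consists of $B^*$, trees attached to $B^*$ by single edges, and tree components. If $H$ misses $B^*$, then it is a tree joined to $Y$ by at most one edge. Otherwise $H\cap B^*$ is a path of unmarked vertices, each of degree two in $B^*$. In that case $H$ is a tree joined to $Y$ by two edges. The part is of type (ii) if there are two such edges with distinct ends in $Y$, and of type (i) otherwise.

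Regard the parts of type (ii) as the edges of a multigraph on $Y$. A subdivision of this multigraph is contained in $B$, so its cyclomatic number is at most $k$. Hence it has at most $|Y|+k\le7k$ edges. □

### 7.3. Proof of Claim 3

Fix an initial pair of size $M>10n$. Also fix integer error vectors $\eta_0,\dots,\eta_{n-1}\in\mathbb Z^2$ of total $\ell_1$-norm at most $\delta n\le n$. Each $b$ then determines a sequence by $(q_{t+1},p_{t+1})=\Phi_{b_t}(q_t,p_t)+\eta_t$. Call $b$ *feasible* if this sequence is nonnegative. For every $b$ and $t$, we have $|q_t+p_t-M|\le n$.

Let $t+3\le n$, and fix $b_0,\dots,b_{t-1}$. We show that the choices $(b_t,b_{t+1})=(0,0)$ and $(1,0)$ cannot both extend to feasible vectors. Put $u=2p_t$ for the first choice and $u=q_t-p_t$ for the second. In either case,

$$p_{t+2}\ge2p_{t+1}-n\ge2u-3n.$$

Nonnegativity of the pair with index $t+3$ gives $q_{t+2}-p_{t+2}\ge-n$, and hence $p_{t+2}\le M/2+n$. So feasibility implies $u\le M/4+2n$. The two values of $u$ add up to $q_t+p_t\ge M-n$. If both choices were possible, we would get $M\le10n$, a contradiction.

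Applying this for $t=0,2,4,\dots$ shows that at most a fraction $(3/4)^{\lfloor(n-1)/2\rfloor}$ of all vectors $b$ is feasible.

There are at most $(2^{\delta n}+1)^2$ nonnegative initial pairs of size at most $2^{\delta n}$. Splitting the errors into positive and negative parts shows that the number of choices for the error vectors is at most

$$\binom{4n+\lfloor\delta n\rfloor}{\lfloor\delta n\rfloor}\le(5e/\delta)^{\delta n}.$$

So the fraction of vectors $b$ that fail the claim is at most

$$(2^{\delta n}+1)^2\,(5e/\delta)^{\delta n}\,(3/4)^{\lfloor(n-1)/2\rfloor}.$$

For a sufficiently small constant $\delta$, this tends to zero. □

### 7.4. Proof of Claim 4

All nonconstant monomials of $f$ are intervals. For $0\le i<j\le N+1$, let $\omega_{ij}$ be the sum of the coefficients of the nonempty intervals contained in $\{i+1,\dots,j-1\}$. Consider the acyclic digraph with arcs $(i,j)$ of length $\omega_{ij}$. Its paths from $0$ to $N+1$ are exactly the sets of gaps of binary vectors $x$, and the length of such a path is $f(x)-f(0)$.

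Let $\pi_j$ be the distance from $0$ to $j$, and put $\lambda_{ij}=\omega_{ij}+\pi_i-\pi_j$. These numbers are nonnegative integers, and

$$f(x)=f_{\min}+\sum_{(i,j)\text{ gap of }x}\lambda_{ij},\tag{10}$$

where $f_{\min}\ge0$ is the minimum of $f$ over $\mathrm{MP}_G$.

By inclusion-exclusion, for $0\le i$ and $i+2\le j\le N$, the coefficient of the interval $\{i+1,\dots,j\}$ in $f$ equals

$$\lambda_{i,j+1}+\lambda_{i+1,j}-\lambda_{ij}-\lambda_{i+1,j+1},\tag{11}$$

since the distances $\pi$ cancel. Expanding (7) shows that the same formula, with $\lambda^*$, gives the coefficient in $f^*$.

Let *window* $ac$ of an array be its $2\times2$ subarray with upper left cell $(a,c)$. Call it *balanced* if its two diagonals have the same sum. By (11) for $f^*$, the interval that corresponds to a balanced window in a block is not an edge of $G$. Its coefficient in $f$ is therefore zero. So the two diagonals of that window also have the same sum for $\lambda$.

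In both arrays, consider the windows

$$00,\ 10,\ 20,\ 01,\ 11,\ 21,\ 32,\ 33,\ 22,\ 12,\ 03,\ 04,\ 15,\ 24,\ 35,\ 26,\ 31,\ 40,\ 51,\ 52,\ 53,\ 54,\ 55,$$

followed by

$$27,\ 38,\ 48,\ 58,\ 46,\ 57\ \text{ in }A_0,\qquad 37,\ 46,\ 47,\ 56,\ 58\ \text{ in }A_1.$$

By inspection, all these windows are balanced. Each contains exactly one cell with a nonzero entry that lies neither in row 0 nor in an earlier window of the list. Together they cover all nonzero entries.

We solve the corresponding equations for $\lambda$ in this order. The value of $\lambda$ at any cell of a block is then the sum of two terms. The first is the entry of the array, evaluated at the values of $\lambda$ in cells $(0,1)$ and $(0,2)$. The second is a linear combination of the values of $\lambda$ in the cells with entry $0$, with coefficients that depend only on the array.

Let $(q_t,p_t)$ be the values of $\lambda$ in cells $(0,1),(0,2)$ of block $t$. Let $(q_n,p_n)$ be its values in cells $(6,7),(6,8)$ of the last block. For every $t<n$, the pair $(q_{t+1},p_{t+1})$ occupies cells $(6,7),(6,8)$ of block $t$, where the array has the entries $\Phi_{b_t}(q,p)$. Each cell lies in at most two blocks. Hence the error of this sequence is at most an absolute constant times the sum of $\lambda_{ij}$ over all cells with entry $0$. Each such cell is a gap of one of the 290 listed vertices. By (10), the sum is at most $290f(z^0)$, which gives the bound on the error.

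Finally, the two vertices that define $z^1$ have the gaps with values $q_0$ and $p_0$, respectively. All their other gaps have the form $(i,i+1)$, and these are gaps of the all-zero vector. By (10), with $M=q_0+p_0$,

$$M/2\le f(z^1)\le M/2+f(0)\le M/2+290f(z^0).\qquad\square$$
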